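\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}

\newcommand{\gph}{\mathsf{G}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\An}{\boldsymbol{\mathsf{A}}}
\newcommand{\Sop}{\boldsymbol{\mathsf{S}}}
\newcommand{\Lap}{\boldsymbol{\Delta}}
\newcommand{\Prd}{\boldsymbol{\Pi}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\cres}{c_{\mathsf{r}}}
\newcommand{\cagg}{c_{\mathsf{a}}}
\newcommand{\acc}{\mathsf{t}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\obst}{\mathsf{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
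\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{On Over-Squashing and Commute Time:\\ A Proof by One Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Message Passing Neural Network (MPNN) suffers from over-squashing when the features of one node barely respond to those of another. Di Giovanni et al.\ (2023) measured this by a Jacobian obstruction, which they bounded above and below by commute time. Their proof expands the obstruction in Laplacian eigenvectors and relies on spectral and electrical formulas for commute time. We give a simpler proof that starts from the definition of commute time. We show that: (i) both bounds, with the original explicit constants, follow from one finite telescoping sum; (ii) the argument also covers bipartite graphs and the companion theorem on access time; (iii) a condition on the residual term, used in the original proof but missing from its statement, cannot be dropped. We give the sharp upper bound when that condition fails.
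\end{abstract}

\section{Introduction}

An MPNN updates each node using the features of its neighbours, so information between other pairs of nodes has to pass through several layers. \citet{alon} observed that much of it can be lost on the way, and called this \emph{over-squashing}. \citet{topping} quantified the loss through Jacobians of node features.

\citet{dg} studied how width, depth and topology affect these Jacobians. Their main result, Theorem~5.5, says that the obstruction to communication between two nodes is comparable to their commute time. The proof writes each of the two quantities as a sum over the spectrum and compares the sums term by term. This leaves \textbf{two questions}: (i) Can the obstruction be compared with commute time directly? (ii) Which hypotheses does the comparison need?

\paragraph{Contributions and outline.}
We regard commute time as the Dirichlet energy of a vector of access times. Each term of the obstruction is then the energy dissipated in one step, and such terms telescope.
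\begin{itemize}
\item In Section~\ref{sec:top} we obtain the commute-time theorem in this way (Theorem~\ref{thm:main}). The constants are those of the original proof, and no result about random walks or MPNNs is quoted. The access-time theorem follows similarly (Theorem~\ref{thm:access}).
\item In Section~\ref{sec:res} we treat residual coefficients outside the range of the original proof. There the printed upper bound can fail, and we give its sharp replacement (Proposition~\ref{prop:all}).
\end{itemize}

\section{Background and related work}

\subsection{The message-passing model}

Throughout, $\gph=(\V,\E)$ is a finite, simple, connected, undirected graph with at least two nodes. It has adjacency matrix $\mathbf{A}$, degrees $d_v$ and degree matrix $\D$. Put $\An=\D^{-1/2}\mathbf{A}\D^{-1/2}$, and let $\lambda_1$ be the least positive eigenvalue of the Laplacian $\Lap=\I-\An$. Given residual and aggregation coefficients $\cres,\cagg>0$, set
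\[
s=\cres+\cagg,\qquad \Sop=\cres\I+\cagg\An=s\I-\cagg\Lap .
\]
The network has features $\h_v^{(t)}\in\mathbb{R}^p$ and $m$ layers
\begin{equation}\label{eq:mpnn}
\h_v^{(t)}=\mathsf{ReLU}\Big(\W^{(t)}\sum_{z\in\V}\Sop_{vz}\h_z^{(t-1)}\Big),\qquad \W^{(t)}\in\mathbb{R}^{p\times p}.
\end{equation}
Let $\mu$ and $\nu$ be the largest and smallest singular values among the $\W^{(t)}$. The lower bounds divide by $\nu$, so we take $\nu>0$; the upper bounds need only $\mu>0$. The nonlinearity is modelled as in \citet[Assumption~5.1]{dg}, who follow \citet{kawaguchi} and \citet{xu}.

\begin{assumption}\label{ass}
The weights are fixed and the derivatives of $\mathsf{ReLU}$ are Bernoulli variables. Each path of the computation graph is active, meaning that all its derivatives equal $1$, with one common probability $\rho$.
\end{assumption}

\subsection{The problem: comparing obstruction and commute time}

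Fix nodes $v\ne u$. The \emph{access time} $\acc(v,u)$ is the mean time that simple random walk started at $v$ takes to reach $u$, and $\acc(u,u)=0$. The \emph{commute time} is $\tau(v,u)=\acc(v,u)+\acc(u,v)$. On the side of the network, let
\[
\mathbf{J}_k^{(m)}(v,u)=\frac1{d_v}\frac{\partial\h_v^{(m)}}{\partial\h_v^{(k)}}-\frac1{\sqrt{d_vd_u}}\frac{\partial\h_v^{(m)}}{\partial\h_u^{(k)}} .
\]

\begin{definition}[\citealp{dg}]\label{def:obst}
The Jacobian obstruction and the symmetric Jacobian obstruction, in expectation, are
\[
\obst^{(m)}(v,u)=\sum_{k=0}^m\big\|\mathbb{E}\,\mathbf{J}_k^{(m)}(v,u)\big\|,\qquad
\tilde\obst^{(m)}(v,u)=\sum_{k=0}^m\big\|\mathbb{E}\big[\mathbf{J}_k^{(m)}(v,u)+\mathbf{J}_k^{(m)}(u,v)\big]\big\| .
\]
\end{definition}

We keep two conventions from the proofs in Appendix~D of that paper. The expectation is taken before the norm. The factor $\rho$ applies to every path, including the paths of length zero that occur when $k=m$.

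\subsection{Related work}

\paragraph{The spectral proof.}
\citet{dg} assume that $\gph$ is not bipartite and that $\cres\ge\cagg$. They expand the obstruction in an eigenbasis of $\Lap$, remove the stationary mode, and sum a geometric series for each remaining eigenvalue. They then estimate the numerators and denominators that result. Two outside results finish the proof: the spectral formula of \citet{lovasz} identifies the final sum with effective resistance, and the theorem of \citet{chandra} converts resistance to commute time. The theorem is restated by \citet{shi} and \citet{giusti}. We know of no different proof of it.

\paragraph{Power-series methods.}
\citet{peng} write effective resistance as an infinite series of transition probabilities and bound its tail by spectral decomposition. \citet{black} use such a series to bound a single Jacobian in terms of resistance. \citet{ribeiro} extend that bound to sheaves and to bipartite graphs. \citet[Lemma~3.2]{li} derive a series for the Laplacian pseudoinverse by telescoping powers of the lazy walk and passing to the limit. To reach commute time from any of these, one needs a convergence argument, the pseudoinverse formula for resistance, and the theorem of \citet{chandra}. The lower bound below also involves a discount $\nu^j$, which these series do not address.

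\paragraph{Energy methods.}
Our two ingredients are classical. The linear equation for access times, Eq.~\eqref{eq:poisson} below, is the step from which \citet{chandra} derive their theorem. Telescoping an energy, and bounding it by its squared gradient, is the standard analysis of gradient descent \citep{polyak}. \citet{cai} use the decay of Dirichlet energy to study over-smoothing.

\paragraph{The goal of this work.}
We show that the energy argument, applied to the access times themselves, yields both bounds at every finite depth. No eigenvector expansion, pseudoinverse or infinite series is needed.

\paragraph{Notations and conventions.}
Vectors carry the Euclidean norm and matrices the spectral norm. We write $\mathbf{M}\succeq0$ if $\mathbf{M}$ is symmetric positive semidefinite, and $\e_v$ for the indicator vector of $v$. We abbreviate
\[
R=\frac{\tau(v,u)}{2|\E|},\qquad \x=\frac{\e_v}{\sqrt{d_v}}-\frac{\e_u}{\sqrt{d_u}},\qquad q_j=\ip{\x}{\Sop^j\x}.
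\]
Complete proofs are in the Appendix.

\section{The impact of topology}\label{sec:top}

\subsection{On commute time as an energy}

The following is Theorem~5.5 of \citet{dg}, with its constants written out.

\begin{theorem}[\textbf{Obstruction and commute time}]\label{thm:main}
Let the MPNN in Eq.~\eqref{eq:mpnn} satisfy Assumption~\ref{ass}, with $\cres\ge\cagg$ and $\mu s\le1$. Put
\[
\epsilon_\gph=\frac{\lambda_1}{\lambda_1+\frac{1-\nu s}{\nu\cagg}},\qquad \theta=\nu(s-\cagg\lambda_1).
\]
Then $0\le\theta<1$, and for all $m$ and all $v\neq u$,
\[
\epsilon_\gph\,(1-\theta^{m+1})\,\frac{\rho}{\nu\cagg}\,\frac{\tau(v,u)}{2|\E|}
\;\le\;\tilde\obst^{(m)}(v,u)\;\le\;
\frac{\rho}{\mu\cagg}\,\frac{\tau(v,u)}{2|\E|}.
\]
\end{theorem}

The upper bound and $\epsilon_\gph$ are exactly those of the original proof. Its error term uses the largest value of $|1-\lambda|$ over the positive eigenvalues $\lambda$ of $\Lap$. Ours uses $1-\lambda_1$ in its place, so it is no larger. The graph may be bipartite. The condition $\cres\ge\cagg$ is invoked in the original proof, and Section~\ref{sec:res} shows that the theorem is false without it.

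\paragraph{Why the theorem holds.}
Up to the factor $\rho$ and the weights, layer $m-j$ contributes $q_j$ to the obstruction. A normalized difference $\f$ of the access times to $u$ and to $v$ solves $\Lap\f=\x$. The energies $\En_j=\ip{\f}{\Sop^j\Lap\f}$ start at $\En_0=R$ and satisfy $\En_{j+1}=s\En_j-\cagg q_j$. Summing with a discount $w$ gives
\begin{equation}\label{eq:balance}
R=\underbrace{w\cagg\sum_{j=0}^m w^jq_j}_{\text{obstruction}}
+\underbrace{(1-ws)\sum_{j=0}^m w^j\En_j}_{\text{lost to damping}}
+\underbrace{\vphantom{\sum_{j=0}^m}w^{m+1}\En_{m+1}}_{\text{left over}} .
\end{equation}
For the upper bound, take $w=\mu$ and discard the last two terms. For the lower bound, take $w=\nu$ and bound both of them using $\lambda_1\En_j\le q_j$.

\subsection{On access time}

Using only the access times to $v$ gives Theorem~5.3 of \citet{dg}. The identity behind it is a finite form of the classical fundamental-matrix formula for hitting times \citep[Chapter~2]{aldous}.

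\begin{theorem}[\textbf{Obstruction and access time}]\label{thm:access}
Let the MPNN in Eq.~\eqref{eq:mpnn} satisfy Assumption~\ref{ass}, with $\nu s=1$. There are $C\ge 0$ and $0\le\kappa<1$, independent of $m$, such that
\[
\obst^{(m)}(v,u)\ge\frac{\rho}{\nu\cagg}\,\frac{\acc(u,v)}{2|\E|}-C\kappa^{m+1}.
\]
\end{theorem}

\begin{tcolorbox}
\textbf{Message of the Section:} \emph{Commute time is an initial energy, and the obstruction measures the part of it that $m$ layers dissipate.}
\end{tcolorbox}

\section{The impact of the residual term}\label{sec:res}

The printed statement of \citet[Theorem~5.5]{dg} does not include $\cres\ge\cagg$, but the condition is needed even on non-bipartite graphs. Take the triangle with $\cres=1/4$, $\cagg=3/4$, $p=1$, all weights equal to $1$, and positive inputs. Every path is active, so $\rho=1$. All access times between distinct nodes equal $2$, so $R=2/3$ and the claimed upper bound is $8/9$. However, the term $k=m$ of the obstruction alone equals $1/d_v+1/d_u=1$.

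The next statement holds for all coefficients.

\begin{proposition}[\textbf{Arbitrary residual coefficient}]\label{prop:all}
Let the MPNN in Eq.~\eqref{eq:mpnn} satisfy Assumption~\ref{ass}, with $\mu s\le1$. Then
\[
\rho\lambda_1\frac{\tau(v,u)}{2|\E|}\le\tilde\obst^{(m)}(v,u)\le\frac{\rho}{\mu\min(\cres,\cagg)}\,\frac{\tau(v,u)}{2|\E|}.
\]
For every $\cres,\cagg>0$, the upper bound is attained in the limit $m\to\infty$ by an MPNN on a single edge.
\end{proposition}

The printed lower bound asks only for some constant $\epsilon_\gph$ independent of the nodes. It therefore holds for all coefficients, with the constant $\nu\cagg\lambda_1$ and no error term. This form comes from the term $k=m$ alone. The explicit bound in Theorem~\ref{thm:main} is larger by the factor $1+\theta+\dots+\theta^m$.

\begin{tcolorbox}
\textbf{Message of the Section:} \emph{The upper bound is governed by the smaller of the residual and aggregation coefficients.}
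\end{tcolorbox}

\section{Conclusion and discussion}

\paragraph{What was shown?}
The commute-time theorem follows from the first-step equation of the random walk and the identity in Eq.~\eqref{eq:balance}, with no loss in the constants.

\paragraph{Limitations.}
We inherit the idealized Assumption~\ref{ass}. Like the original proof, ours bounds norms of expected Jacobians, and it gives no upper bound on expected norms.

\paragraph{Further directions.}
The spectral gap enters the estimates only through $\lambda_1\En_j\le q_j$. A better constant in this inequality for a given pair of nodes would directly improve the lower bound for that pair.

\appendix

\section{General preliminaries}\label{app:pre}

The three facts below are standard. We prove them so that the argument is self-contained.

\paragraph{Expected Jacobians.}
By the chain rule, an entry of $\partial\h_a^{(m)}/\partial\h_b^{(k)}$ is a sum over paths $(z_t,\gamma_t)_{t=k}^m$ of node--channel pairs with fixed ends, where $z_k=b$ and $z_m=a$. A path contributes $\prod_{t>k}\Sop_{z_tz_{t-1}}\W^{(t)}_{\gamma_t\gamma_{t-1}}$ if it is active, and $0$ otherwise. Put $j=m-k$ and $\Prd_j=\W^{(m)}\cdots\W^{(k+1)}$, with $\Prd_0=\I$. Assumption~\ref{ass} gives
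\begin{equation}\label{eq:jac}
\mathbb{E}\,\frac{\partial\h_a^{(m)}}{\partial\h_b^{(k)}}=\rho\,(\Sop^j)_{ab}\,\Prd_j,
\qquad\text{hence}\qquad
\tilde\obst^{(m)}(v,u)=\rho\sum_{j=0}^m|q_j|\,\|\Prd_j\|.
\end{equation}
Each weight matrix multiplies lengths by a factor in $[\nu,\mu]$, so $\nu^j\le\|\Prd_j\|\le\mu^j$.

\paragraph{Positivity.}
We have $\ip{\z}{(\I\pm\An)\z}=\sum_{\{a,b\}\in\E}(z_a/\sqrt{d_a}\pm z_b/\sqrt{d_b})^2$, so $\I\pm\An\succeq0$. Each eigenvalue $\lambda$ of $\Lap$ therefore satisfies $0\le\lambda_1\lambda\le\lambda^2$. That is,
\begin{equation}\label{eq:gap}
0\le\lambda_1\ip{\z}{\Lap\z}\le\|\Lap\z\|^2\qquad\text{for all }\z .
\end{equation}

\paragraph{Access times.}
Conditioning on the first step of the walk gives $d_a\acc(a,u)-\sum_{b\sim a}\acc(b,u)=d_a$ for $a\ne u$. The entries of $(\D-\mathbf{A})\acc(\cdot,u)$ sum to zero, which determines the entry at $u$. Thus
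\begin{equation}\label{eq:poisson}
(\D-\mathbf{A})\,\acc(\cdot,u)=\D\mathbf{1}-2|\E|\,\e_u .
\end{equation}
Subtract the same equation for $v$, and recall that $\Lap=\D^{-1/2}(\D-\mathbf{A})\D^{-1/2}$. The vector $\f=\D^{1/2}\big(\acc(\cdot,u)-\acc(\cdot,v)\big)/(2|\E|)$ then satisfies
\begin{equation}\label{eq:f}
\Lap\f=\x,\qquad \ip{\f}{\x}=\frac{\acc(v,u)+\acc(u,v)}{2|\E|}=R .
\end{equation}

\section{Proofs of Section~\ref{sec:top}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\En_j=\ip{\f}{\Sop^j\Lap\f}$. The matrix $\Sop=(\cres-\cagg)\I+\cagg(\I+\An)\succeq0$ has a symmetric square root, which commutes with $\Lap=(s\I-\Sop)/\cagg$. We have
\begin{equation}\label{eq:rec}
\En_0=R,\qquad \En_{j+1}=s\En_j-\cagg q_j,\qquad 0\le\lambda_1\En_j\le q_j .
\end{equation}
The equalities follow from Eq.~\eqref{eq:f} and $\Sop=s\I-\cagg\Lap$. The inequalities are Eq.~\eqref{eq:gap} at $\z=\Sop^{j/2}\f$. For any $w>0$, the recursion gives
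\[
w^j\En_j-w^{j+1}\En_{j+1}=w\cagg\,w^jq_j+(1-ws)\,w^j\En_j ,
\]
and summing over $0\le j\le m$ proves Eq.~\eqref{eq:balance}.

\emph{Upper bound.} Take $w=\mu$. The last two terms of Eq.~\eqref{eq:balance} are nonnegative, so by Eq.~\eqref{eq:jac},
\begin{equation}\label{eq:upper}
\tilde\obst^{(m)}(v,u)\le\rho\sum_{j=0}^m\mu^jq_j\le\frac{\rho R}{\mu\cagg}.
\end{equation}

\emph{Lower bound.} The number $s-\cagg\lambda_1$ is an eigenvalue of $\Sop\succeq0$, so $0\le\theta<\nu s\le1$. By Eq.~\eqref{eq:rec}, $\nu\En_{j+1}\le\theta\En_j$, and hence $\nu^{m+1}\En_{m+1}\le\theta^{m+1}R$. Take $w=\nu$ in Eq.~\eqref{eq:balance}, and use $\En_j\le q_j/\lambda_1$ and then Eq.~\eqref{eq:jac}:
\[
\rho\,(1-\theta^{m+1})R\le\Big(\nu\cagg+\frac{1-\nu s}{\lambda_1}\Big)\,\rho\sum_{j=0}^m\nu^jq_j\le\frac{\nu\cagg}{\epsilon_\gph}\,\tilde\obst^{(m)}(v,u).\qedhere
\]
\end{proof}

\noindent\textbf{Remark.} The upper bound needs no spectral theory at all, since it uses only the recursion and $q_j,\En_j\ge0$. Indeed, $\Sop^j$ and $\Sop^j\Lap$ have the form $\Sop^i\mathbf{M}\Sop^i$ with $\mathbf{M}\in\{\I,\Sop,\Lap,\Sop\Lap\}$, and $s\,\Sop\Lap=\Sop\Lap\Sop+\cagg\Lap\Sop\Lap\succeq0$.

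\begin{proof}[Proof of Theorem~\ref{thm:access}]
Put $\g=\D^{1/2}\acc(\cdot,v)/(2|\E|)$, $a_j=(\Sop^j\x)_v/\sqrt{d_v}$ and $b_j=-\ip{\g}{\Sop^j\x}$. Then $b_0=\acc(u,v)/(2|\E|)$. The vector $\Sop^j\x=\Lap\Sop^j\f$ is orthogonal to $\D^{1/2}\mathbf{1}\in\ker\Lap$. So Eq.~\eqref{eq:poisson} for $v$ gives $\ip{\Lap\g}{\Sop^j\x}=-a_j$, and therefore $b_{j+1}=sb_j-\cagg a_j$. By Eq.~\eqref{eq:jac} and $\nu s=1$,
\[
\obst^{(m)}(v,u)=\rho\sum_{j=0}^m|a_j|\,\|\Prd_j\|\ge\rho\sum_{j=0}^m\nu^ja_j=\frac{\rho}{\nu\cagg}\big(b_0-\nu^{m+1}b_{m+1}\big).
\]
On the range of $\Lap$, which contains $\x$, the eigenvalues of $\Lap$ lie in $(0,2]$. Since $0<\nu\cagg<1$, the restriction of $\nu\Sop=\I-\nu\cagg\Lap$ to this invariant subspace has norm $\kappa<1$. Hence $|\nu^{m+1}b_{m+1}|\le\|\g\|\,\|\x\|\,\kappa^{m+1}$.
\end{proof}

\section{Proofs of Section~\ref{sec:res}}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
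Appendix~\ref{app:pre} holds for all $\cres,\cagg>0$. The term $j=0$ of Eq.~\eqref{eq:jac} is $\rho\|\Lap\f\|^2$, which is at least $\rho\lambda_1R$ by Eqs.~\eqref{eq:gap} and~\eqref{eq:f}. This is the lower bound.

For the upper bound, only the case $\cres<\cagg$ remains. The matrices
\[
\mathbf{X}=\frac s2(\I+\An),\qquad \mathbf{Y}=\frac{\cagg-\cres}{2}(\I-\An)
\]
are positive semidefinite and commute, so $\mathbf{X}^i\mathbf{Y}^l\succeq0$ for all $i,l\ge0$. We have $\mathbf{X}-\mathbf{Y}=\Sop$ and $\mathbf{X}+\mathbf{Y}=\cagg\I+\cres\An$. The binomial theorem gives
\[
|q_j|\le\ip{\x}{(\cagg\I+\cres\An)^j\x}.
\]
The second inequality of Eq.~\eqref{eq:upper}, with $\cres$ and $\cagg$ exchanged, now gives $\rho\sum_{j=0}^m\mu^j|q_j|\le\rho R/(\mu\cres)$. The upper bound follows from Eq.~\eqref{eq:jac}.

For sharpness, let $\gph$ be a single edge and take $\W^{(t)}=\mu\I$ with $\mu=1/s$. Then $R=1$ and $q_j=2(\cres-\cagg)^j$, so
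\[
\lim_{m\to\infty}\tilde\obst^{(m)}(v,u)=\frac{2\rho}{1-\mu|\cres-\cagg|}=\frac{\rho}{\mu\min(\cres,\cagg)}.\qedhere
\]
\end{proof}

\end{document}
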